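# Cheap Localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A target sits at an unknown node of a weighted graph. A learner observes noisy weighted averages of its signal and pays for each one its Laplacian energy, which is the sensing cost of *cheap bandits*. We ask how much the learner must pay to find the target. We determine this cost on every graph, up to universal constant factors, in terms of a semidefinite program. On vertex-transitive graphs with $N$ nodes and Laplacian eigenvalues $\lambda_k$, it is of order $N\sum_k\lambda_k/k^2$. In particular, it stays bounded on arbitrarily long cycles. It is $O(\ln N)$ on planar graphs of bounded degree. On the square grid we also find the leading constant: with error probability $\delta$, the cost is $(16\pi(1-\delta)+o(1))\ln N$. On the same grid, unweighted averages cost $\Omega(\sqrt N)$ and non-adaptive sensing costs $\Omega(N)$.

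## 1 Introduction

In sensor networks and aerial search, a coarse look at a large area can be cheaper than a precise look at one spot. Hanawal, Saligrama, Valko and Munos (2015) model this with cheap bandits. An action is a *probe*, that is, a probability vector $s$ on the nodes of a graph. It returns a noisy average of the rewards and costs $s'Ls$, where $L$ is the graph Laplacian. Their algorithm controls regret while saving a quarter of the cost of probing single nodes.

The application behind this cost is target localization, which suggests a basic question: **what is the least total sensing cost at which a target can be located?**

Two effects compete. A slowly varying probe is cheap, but it barely distinguishes neighboring nodes. A probe that distinguishes them is charged on every edge along which it varies, including edges far from the target. The learner therefore wants to confine its probes to the region that is still plausible. Cutting a probe off outside that region has its own cost, and because of noise the region may be wrong.

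We resolve this tradeoff on every graph. The optimal policies use *tapered* probes, whose weights fall off gradually. They can be exponentially cheaper than any policy that uses unweighted averages.

## 2 Related Work

Cheap bandits build on spectral bandits (Valko et al., 2014). Best-arm identification in that model was studied by Kocák and Garivier (2020), with single-node actions. Hanawal et al. define the cost as $s'Ls$, but evaluate it after a symmetrization that gives every probe of width $w$ a cost of about $1/w$. We keep the Laplacian of the actual graph.

The closest results concern adaptive sensing with cost $\|s\|_2^2$. There the cost of finding one target is $\Theta(N)$ (Arias-Castro et al., 2013; Davenport and Arias-Castro, 2012; Malloy and Nowak, 2012). This is essentially our problem on the complete graph with weights $1/N$. Krishnamurthy et al. (2013) study graph-structured signals under the same Euclidean cost. Ma et al. (2017) restrict the probes to regions and choose them greedily by information gain. Other graph search models use different feedback (Emamjomeh-Zadeh et al., 2016; Szyfelbein, 2026).

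With Gaussian noise, $s'Ls$ is an instance of the log-likelihood-ratio cost of Pomatto et al. (2023). Sequentially optimized information costs are studied in general by Zhong (2018). We know of no earlier determination of the localization cost on general graphs or on the grid.

Our semidefinite program is the spreading relaxation of Charikar and Chatziafratis (2017) for the hierarchical clustering objective of Dasgupta (2016), without its triangle and refinement constraints. For clustering, their rounding loses a factor $O(\sqrt{\ln N})$, and they rule out any constant factor under the Small-Set Expansion Hypothesis. We also borrow hyperplane rounding (Goemans and Williamson, 1995), stack decoding (Zigangirov, 1966; Jelinek, 1969), and conformal test functions (Hersch, 1970; Spielman and Teng, 2007).

Our main contribution is to show that for sensing, the relaxation loses only a constant. The lower bound turns any adaptive policy into solutions of the program at all scales at once. The upper bound turns such solutions back into a policy. A separate argument gives the exact constant on the grid.

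## 3 Problem Setup

Let $G$ be a connected graph on a set $V$ of $N\ge2$ nodes, with symmetric edge weights $a_{uv}\ge0$. Its degrees are $\kappa_v=\sum_u a_{uv}$, with maximum $\kappa$ and average $\bar\kappa$. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ and pseudoinverse $L^+$. A *prior* $\mu$ is a distribution on $V$ with full support, and $\kappa_\mu=\sum_v\mu_v\kappa_v$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

### 3.1 Reward function and probes

The reward equals $1$ at an unknown target $x$ and $0$ elsewhere. A probe is any probability vector $s$ on $V$. It is *flat* if it is uniform on its support. In round $t$ the learner chooses $s_t$ and observes
$$r_t=s_t(x)+\varepsilon_t,$$
where the $\varepsilon_t$ are independent standard Gaussians.

### 3.2 Cost of probes

A probe $s$ costs $C(s)$, where for any $\phi\in\mathbb R^V$
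$$C(\phi)=\phi'L\phi=\sum_{u\sim v}a_{uv}(\phi(u)-\phi(v))^2 .$$

Let $\bar\phi$ be the average of $\phi$. For a large integer $n$, the vector $1/N+(\phi-\bar\phi)/\sqrt n$ is a probe. Repeating it $n$ times reveals $\phi(x)$ plus standard Gaussian noise, at total cost exactly $C(\phi)$. We call this *measuring* $\phi$.

**Remark 1.** Suppose that the target instead emits the decaying field $(I+\rho L)^{-1}e_x$, with $\rho\geq 0$ known. Measuring $(I+\rho L)\phi$ then reveals $\phi(x)$ plus noise. Since $\lambda_N\le2\kappa$, the optimal costs below grow by a factor between $1$ and $(1+2\rho\kappa)^2$.

### 3.3 Learning setting and performance metrics

A policy chooses probes adaptively, possibly at random. It stops after an almost surely finite number $\tau$ of rounds and outputs a node $\hat x$. Its total cost is $C_\tau=\sum_{t\le\tau}C(s_t)$. Rounds themselves are not charged.

Throughout, $0<\delta\le1/4$. A policy is *$\delta$-correct* if $\mathbb P_x(\hat x\ne x)\le\delta$ for every $x$. Taking infima over such policies, define
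$$\mathrm{OPT}_\delta(\mu)=\inf\sum_x\mu_x\mathbb E_xC_\tau,\qquad \mathrm{OPT}^{\max}_\delta=\inf\max_x\mathbb E_xC_\tau .$$
We write $\mathrm{OPT}^{\rm avg}_\delta$ for $\mathrm{OPT}_\delta(\mu)$ with $\mu$ uniform. Mixtures of $\delta$-correct policies are $\delta$-correct, so their finite cost vectors form a convex subset of $\mathbb R_+^V$. The minimax theorem gives
$$\mathrm{OPT}^{\max}_\delta=\sup_\mu\mathrm{OPT}_\delta(\mu).\tag{1}$$

## 4 Flat and Non-adaptive Probes

We begin with two baselines. Let $h=\min_{0<|S|\le N/2}C(\mathbf 1_S)/|S|$ be the isoperimetric number. A policy is *non-adaptive* if its sequence of probes is independent of the observations.

**Proposition 1.** *Let $N\ge4$ and let the prior be uniform. A $\delta$-correct policy that uses only flat probes has expected cost at least $hN/16$. A non-adaptive one has expected cost at least $\bar\kappa N/2$.*

The first bound covers all probes used by Hanawal et al. On the square grid $h\asymp N^{-1/2}$, so the two bounds are $\Omega(\sqrt N)$ and $\Omega(N)$.

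## 5 Tapered Probes: Cheap Localization

We now allow all probes. The relevant quantity is the least energy of an embedding of the nodes as unit vectors in which each node is correlated with little prior mass.

**Definition 1 (Spreading energy).** For $m\ge0$, let
$$\gamma_\mu(m)=\min\Big\{\operatorname{tr}(LX):\ X\succeq0,\ \ X_{uu}=1,\ \ X_{uv}\ge0,\ \ \sum_{v\ne u}\mu_vX_{uv}\le m\ \text{ for all }u\Big\}.$$
The spreading energy is $\Gamma_\mu=\int_0^1\gamma_\mu(m)\,dm$. We write $\Gamma$ when $\mu$ is uniform.

The identity matrix is always feasible, $\gamma_\mu$ is nonincreasing, and $\operatorname{tr}(LX)=2\sum_{u\sim v}a_{uv}(1-X_{uv})$.

### 5.1 Lower bound

**Proposition 2.** *For every graph and every prior, $\mathrm{OPT}_\delta(\mu)\gtrsim\Gamma_\mu+\kappa_\mu\ln(1/\delta)$.*

The proof records the largest factor by which the posterior of each node ever exceeds its prior. Truncating this record near a level $k$ gives a feasible matrix for $m\asymp1/k$. After integration over $k$, each unit of the policy's cost has been counted only a constant number of times. The details are in Section 9.

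### 5.2 Algorithm: CheapSearch

Fix a prior $\mu$. Set $\theta=2/3$, $\alpha=1/25$ and $\beta=e^{4\alpha}$, so that $\beta^2\theta<1$. Define integers $j(v)$ by $\theta^{j(v)+1}<\mu_v\le\theta^{j(v)}$, and let $J=\max_vj(v)$.

For $1\le i\le J$, let $X^i$ attain $\gamma_\mu(\theta^i)$, and draw independent vectors $g_i\sim\mathcal N(0,X^i)$. The *address* of $v$ is the word $z^v=(\operatorname{sign}g_i(v))_{i\le j(v)}$. To each word $z\in\{\pm1\}^j$ with $j\le J$ we attach the function
$$\phi_z(v)=\mathbf 1\{j\le j(v)\}\Big(1-\max_{i\le j}\beta^{j-i}\big(-z_ig_i(v)\big)_+\Big)_+,\qquad\phi_\emptyset\equiv1 .$$

We have $\phi_z(v)=1$ whenever $z$ is a prefix of $z^v$, and extending $z$ can only decrease $\phi_z$. Each letter imposes a soft boundary, which steepens as the word grows. This lets the algorithm eventually detect a wrong turn, even one that misses the target narrowly.

> **Algorithm 1: search routine of CheapSearch**
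>
> 1. Put the empty word on a stack, with score $0$.
> 2. Remove a word $z$ of highest score from the stack.
> 3. List, one at a time, the nodes whose address is $z$.
> 4. If $|z|<J$, do the following for each one-letter extension $z'$ of $z$. Measure $10\phi_{z'}$, obtaining $r$. Set $\xi_{z'}=\alpha-2+r/5$. Put $z'$ on the stack with score $\mathrm{score}(z)+\xi_{z'}$.
> 5. If the stack is not empty, return to step 2.

The *charge* of the routine is its sensing cost plus $\kappa_v$ for each listed node $v$. Suppose that $v$ is listed in position $\nu_v$, and that the charge just afterwards is $Q_v$. Set
$$w_v=\frac1{4\nu_v^2}+\frac{\kappa\kappa_v}{2(\kappa+Q_v)^2}.$$

A *test of $v$ at level $\epsilon$* probes $e_v$ repeatedly and sums the values $r_t-1/2$. It accepts once the sum is at least $\ln(1/\epsilon)$, and rejects once the sum is at most $-\ln8$.

CheapSearch runs in phases $q=0,1,\dots$. In phase $q$ it continues the routine as far as possible without the total charge exceeding $2^q\min_v\kappa_v$. It then tests every node listed so far, using level $\delta w_v2^{-b}$ for the $b$-th test of $v$. It outputs the first node accepted.

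**Theorem 1.** *On every connected weighted graph,*
$$\mathrm{OPT}^{\rm avg}_\delta\asymp\Gamma+\bar\kappa\ln\frac1\delta,\qquad\mathrm{OPT}^{\max}_\delta\asymp\sup_\mu\Gamma_\mu+\kappa\ln\frac1\delta .$$
*CheapSearch with the uniform prior is $\delta$-correct and attains the first bound.*

The Laplacian spectrum always gives a lower bound, and on symmetric graphs it gives the answer. With $n(\lambda)=\#\{k:\lambda_k\le\lambda\}$, put
$$\Sigma=N\sum_{k=2}^N\frac{\lambda_k}{k(k-1)}=\int_0^\infty\Big(\frac N{n(\lambda)}-1\Big)d\lambda .$$

**Corollary 1.** *On every graph, $\mathrm{OPT}^{\rm avg}_\delta\gtrsim\Sigma$. On every vertex-transitive graph,*
$$\mathrm{OPT}^{\max}_\delta=\mathrm{OPT}^{\rm avg}_\delta\asymp\Sigma+\kappa\ln(1/\delta).$$

**Remark 2.** A graph with few small eigenvalues has small effective dimension, which gives good regret bounds for smooth rewards. The same property makes localization expensive, because it leaves few cheap probes.

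### 5.3 Computational complexity

With the uniform prior, CheapSearch solves $J=O(\ln N)$ semidefinite programs. Feasible solutions within a constant factor of the optimum suffice. There are $O(N^{1.71})$ words in total, and each measurement takes $100N^2$ rounds.

## 6 Graph Models

### 6.1 Tori and expanders

On a torus of fixed dimension $D$, the eigenvalue $\lambda_k$ is of order $(k/N)^{2/D}$ for $k\ge2$. For expanders we use $\Sigma\ge N\lambda_2/2$ and $\Gamma\le\operatorname{tr}L$. For fixed $\delta$ we obtain the following.

| Graph | Optimal cost | Flat probes | Non-adaptive |
|---|---|---|---|
| Cycle | $\Theta(1)$ | $\Omega(1)$ | $\Omega(N)$ |
| Torus, $D=2$ | $\Theta(\ln N)$ | $\Omega(\sqrt N)$ | $\Omega(N)$ |
| Torus, $D\ge3$ | $\Theta(N^{1-2/D})$ | $\Omega(N^{1-1/D})$ | $\Omega(N)$ |
| Bounded-degree expander | $\Theta(N)$ | $\Omega(N)$ | $\Omega(N)$ |

### 6.2 Planar graphs and the grid

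Two-dimensional networks are the main case for surveillance, and here we can say more.

**Theorem 2.**

*(i) On every planar graph, $\mathrm{OPT}^{\max}_\delta\lesssim\kappa\ln(N/\delta)$.*

*(ii) On the $\sqrt N\times\sqrt N$ grid with unit weights and for fixed $\delta$, both $\mathrm{OPT}^{\rm avg}_\delta$ and $\mathrm{OPT}^{\max}_\delta$ equal*
$$\big(16\pi(1-\delta)+o(1)\big)\ln N .$$

For the upper bound, we map the plane conformally onto the sphere so that the posterior is centered, and measure one coordinate. This buys information at a price of about $16\pi$ per nat. For the lower bound, we show that gaining $I$ nats about a uniform target costs at least $4NI^2/\operatorname{tr}L^+$ on any graph. On the grid the two bounds agree.

## 7 Conclusion

We determined the sensing cost of locating one target in Gaussian noise, up to universal constants on every graph and asymptotically on the grid. The savings on the grid require both adaptivity and tapering. Our policies use many weak probes, and we make no claim that their duration or cumulative regret is optimal. The joint tradeoff between cost and duration remains open, as does the case of several targets.

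## References

- Arias-Castro, Candès and Davenport (2013). On the fundamental limits of adaptive sensing. *IEEE Trans. Inf. Theory*.
- Charikar and Chatziafratis (2017). Approximate hierarchical clustering via sparsest cut and spreading metrics. *SODA*.
- Dasgupta (2016). A cost function for similarity-based hierarchical clustering. *STOC*.
- Davenport and Arias-Castro (2012). Compressive binary search. arXiv:1202.0937.
- Douady and Earle (1986). Conformally natural extension of homeomorphisms of the circle. *Acta Math.*
- Emamjomeh-Zadeh, Kempe and Singhal (2016). Deterministic and probabilistic binary search in graphs. *STOC*.
- Goemans and Williamson (1995). Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *JACM*.
- Hanawal, Saligrama, Valko and Munos (2015). Cheap bandits. *ICML*.
- Hersch (1970). Quatre propriétés isopérimétriques de membranes sphériques homogènes. *C. R. Acad. Sci. Paris*.
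- Jelinek (1969). Fast sequential decoding algorithm using a stack. *IBM J. Res. Dev.*
- Kocák and Garivier (2020). Best arm identification in spectral bandits. arXiv:2005.09841.
- Krishnamurthy, Sharpnack and Singh (2013). Recovering graph-structured activations using adaptive compressive measurements. arXiv:1305.0213.
- Liptser and Shiryaev (2001). *Statistics of Random Processes*. Springer.
- Ma, Garnett and Schneider (2017). Active search for sparse signals with region sensing. *AAAI*.
- Malloy and Nowak (2012). Near-optimal compressive binary search. arXiv:1203.1804.
- Pomatto, Strack and Tamuz (2023). The cost of information: the case of constant marginal costs. *Amer. Econ. Rev.*
- Spielman and Teng (2007). Spectral partitioning works: planar graphs and finite element meshes. *Linear Algebra Appl.*
- Szyfelbein (2026). Average case graph searching in non-uniform cost models. arXiv:2603.17916.
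- Valko, Munos, Kveton and Kocák (2014). Spectral bandits for smooth graph functions. *ICML*.
- Wald (1947). *Sequential Analysis*. Wiley.
- Zhong (2018). The indirect cost of information. arXiv:1809.00697.
- Zigangirov (1966). Some sequential decoding procedures. *Probl. Peredachi Inf.*

## 8 Proof of Proposition 1

After subtracting a constant and changing sign if necessary, a flat probe becomes $\phi=b\mathbf 1_S$ with $|S|\le N/2$. Its cost is then at least $h\|\phi\|_2^2$.

Let $\mathcal C$ be the expected cost. Abort the policy just before its cost would exceed $4\mathcal C$. By Markov's inequality, its average success probability is still at least $1/2$. Let $\mathbb P_0$ be the law of the aborted policy when the recentered observations are pure noise. Then
$$\frac1N\sum_x\mathrm{KL}(\mathbb P_0\|\mathbb P_x)=\frac1{2N}\mathbb E_0\sum_t\|\phi_t\|_2^2\le\frac{2\mathcal C}{hN}.$$
Pinsker's and Jensen's inequalities give $1/2\le1/N+\sqrt{\mathcal C/(hN)}$, which proves the first claim.

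For a non-adaptive policy and $u\neq v$, the event $\{\hat x=u\}$ has probability at least $3/4$ under $\mathbb P_u$ and at most $1/4$ under $\mathbb P_v$. Hence
$$\mathbb E\sum_t(s_t(u)-s_t(v))^2=2\,\mathrm{KL}(\mathbb P_u\|\mathbb P_v)\ge\ln3>1 .$$
The expectation does not depend on the target. Summing with weights $a_{uv}$ proves the second claim. ∎

## 9 Proof of Proposition 2

Fix a $\delta$-correct policy. Let $\mathbb P=\sum_x\mu_x\mathbb P_x$ and $\mathcal C=\mathbb EC_\tau$.

We realize each observation as the increment, over a unit time interval, of a process $dY_t=s_t(x)\,dt+dB_t$, where $B$ is a Brownian motion. Set $s_t=0$ after time $\tau$. The filtration $\mathcal F_t$ is generated by $Y$ and the policy's random seed.

Let $\ell_t(v)=d\mathbb P_v/d\mathbb P$ on $\mathcal F_t$. This is a bounded, positive, continuous $\mathbb P$-martingale. It starts at $1$, is constant after $\tau$, and satisfies $\sum_v\mu_v\ell_t(v)=1$. Put
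$$A^{uv}_t=\int_0^t(s_r(u)-s_r(v))^2dr,\qquad Z^{uv}_t=\ln\frac{\ell_t(u)}{\ell_t(v)} .$$
Then $C_\tau=\sum_{u\sim v}a_{uv}A_\tau^{uv}$. Under $\mathbb P_u$, the process $Z^{uv}-A^{uv}/2$ is a continuous martingale with quadratic variation $A^{uv}$.

**Step 1: the cost of naming a node.** The process $\exp(-2Z^{uv}-A^{uv})$ is a $\mathbb P_u$-supermartingale. By Cauchy–Schwarz, for $u\ne v$,
$$\mathbb E_v\big[\mathbf 1\{\hat x=v\}e^{-A_\tau^{uv}/2}\big]=\mathbb E_u\big[\mathbf 1\{\hat x=v\}e^{-Z_\tau^{uv}-A_\tau^{uv}/2}\big]\le\sqrt\delta .$$
Average over $u$ with weights $a_{uv}/\kappa_v$. Jensen's inequality gives $\mathbb E_v[\mathbf 1\{\hat x=v\}e^{-C_\tau/(2\kappa_v)}]\le\sqrt\delta$. Therefore the event
$$\mathcal D_v=\{\hat x=v,\ C_\tau\ge\tfrac13\kappa_v\ln(1/\delta)\}$$
satisfies $\mathbb P_v(\mathcal D_v)\ge1-\delta-\delta^{1/3}\ge1/10$. These events are disjoint. With $q_v=\mathbb P(\mathcal D_v)\ge\mu_v/10$, we get
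$$\mathcal C\ge\tfrac13\ln(1/\delta)\sum_vq_v\kappa_v\ge\tfrac1{30}\kappa_\mu\ln(1/\delta).\tag{2}$$

**Step 2: an embedding at level $k>1$.** Let
$$M_v=\max_t\ell_t(v),\qquad\psi_v=\min\{1,(\ln(M_v/k))_+\},\qquad H_v=\sqrt k\,\psi_v\in L^2(\mathbb P).$$
Let $\sigma_v$ and $\sigma'_v$ be the times at which $\ell(v)$ first reaches $k$ and $ek$, possibly infinite.

Set $c=1/(20e)$. Call $v$ *light* if $q_v\le c/k$, and *heavy* otherwise. For light $v$,
$$\mathbb P_v(\mathcal D_v,\ \ell_\tau(v)<ek)\le ekq_v\le1/20,$$
so $\mathbb P_v(\sigma_v'<\infty)\ge1/20$. By continuity, $\mathbb P(\sigma'_v<\infty)=\mathbb P_v(\sigma'_v<\infty)/(ek)$. Hence
$$\|H_v\|^2\ge c\quad\text{for light }v.\tag{3}$$

**Step 3: the embedding is spread out.** On $\{\sigma_u<\infty\}$, the maximal inequality gives
$$\mathbb P(\sigma_u\le\sigma_v<\infty\mid\mathcal F_{\sigma_u})\le\ell_{\sigma_u}(v)/k.$$
It also gives $\mathbb P(\sigma_u<\infty)\le1/k$. Thus $\sum_v\mu_v\mathbb P(\sigma_u\le\sigma_v<\infty)\le k^{-2}$. Since $0\le H_v\le\sqrt k\,\mathbf 1\{\sigma_v<\infty\}$, every $S\subseteq V$ satisfies
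$$\Big\|\sum_{v\in S}\mu_vH_v\Big\|^2\le2k\sum_{u\in S}\mu_u\sum_v\mu_v\mathbb P(\sigma_u\le\sigma_v<\infty)\le\frac{2\mu(S)}k.\tag{4}$$

Let $F_v=H_v/\|H_v\|$ for light $v$. For each heavy $v$, let $F_v$ be a new unit vector orthogonal to all the others. Put $X_{uv}=\langle F_u,F_v\rangle^3$. This matrix has nonnegative entries and unit diagonal, and it is positive semidefinite by the Schur product theorem.

For light $u$ and $0<t\le1$, the set $S_t=\{v:\langle F_u,F_v\rangle\ge t\}$ contains only light nodes. By (3),
$$\Big\langle F_u,\sum_{v\in S_t}\mu_vH_v\Big\rangle\ge t\sqrt c\,\mu(S_t).$$
So (4) gives $\mu(S_t)\le2/(ckt^2)$, and
$$\sum_v\mu_vX_{uv}=\int_0^13t^2\mu(S_t)\,dt\le\frac6{ck}.$$
Rows of heavy nodes vanish off the diagonal. Hence $X$ is feasible for $m=6/(ck)$.

For light $u$ and $v$ we have $2(1-X_{uv})\le3\|F_u-F_v\|^2$ and $\|H_u-H_v\|^2\ge\|H_u\|\|H_v\|\|F_u-F_v\|^2$. Therefore
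$$\gamma_\mu\Big(\frac6{ck}\Big)\le\frac3c\sum_{u\sim v}a_{uv}\|H_u-H_v\|^2+2\sum_v\kappa_v\mathbf 1\{k>c/q_v\}.\tag{5}$$

**Step 4: the embedding has low energy.** Fix $u,v$ and drop the superscripts. Suppose that $\psi_u-\psi_v>a>0$. Then $\psi_v<1$, so $M_v\le ke^{\psi_v}$. At the first time $t$ with $\ell_t(u)=ke^{\psi_u}$, we therefore have
$$t\le\sigma_u',\qquad\ell_t(u)\ge k,\qquad Z_t\ge a .$$
Let $\zeta$ be the first time at which these three conditions hold. It is a stopping time, and changing measure at $\zeta$ gives
$$k\,\mathbb P(\psi_u-\psi_v>a)\le k\,\mathbb P(\zeta<\infty)\le\mathbb P_u(\zeta<\infty)\le\mathbb P_u\Big(\sup_{t\le\sigma'_u}Z_t\ge a\Big).$$
Integrate against $2a\,da$ on $[0,1]$. Using $\min\{1,(b+b')^2\}\le2b^2+2b'$ for $b,b'\ge0$, and then Doob's inequality,
$$\mathbb E(H_u-H_v)_+^2\le\mathbb E_u\Big[2\sup_{t\le\sigma'_u}(Z_t-A_t/2)^2+A_{\sigma'_u}\Big]\le9\,\mathbb E_uA_{\sigma'_u}.$$
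Changing measure back, $\mathbb E_uA_{\sigma'_u}\le\mathbb E\int\ell_t(u)\mathbf 1\{\ell_t(u)<ek\}\,dA_t$.

**Step 5: integration over levels.** For every $\ell>0$ we have $\int_1^\infty\ell\,\mathbf 1\{\ell<ek\}\,k^{-2}dk\le e$. Applying Step 4 to both orders of $u,v$ gives
$$\int_1^\infty\|H_u-H_v\|^2\,k^{-2}dk\le18e\,\mathbb EA^{uv}_\tau .$$
Integrate (5) against $k^{-2}dk$ and substitute $m=6/(ck)$. This yields $\Gamma_\mu\lesssim\mathcal C+\sum_vq_v\kappa_v$. Together with (2), it proves the proposition. ∎

## 10 Analysis of CheapSearch

We first study the search routine on its own. Call a word *visited* if it is removed from the stack no later than the target's address $z^x$. Let $U_j(v)$ count the visited words $z$ of length $j$ with $\phi_z(v)>0$. Let $X^0$ be the all-ones matrix.

**Lemma 1.** *Let $Y=1$, or let $Y=(g_s(u)-g_s(v))^2$ for some $s$ and $u$. Then*
$$\mathbb E_x[U_j(v)Y]\lesssim\mathbb EY\cdot\sum_{t=0}^j(j-t+1)2^{t-j}X^t_{xv}.$$

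**Proof.** Condition on $g=(g_i)$, and draw the independent increments $\xi_z$ for all words in advance. Each $\xi_z$ is Gaussian with mean $\alpha-2(1-\phi_z(x))$ and variance $\alpha$. Hence:

- $\mathbb Ee^{\xi_z}\le e^{2\alpha}$ always;
- $\mathbb Ee^{\xi_z}\le1/4$ if $\phi_z(x)=0$;
- $\mathbb Ee^{-\xi_z}=e^{-\alpha/2}$ if $z$ is a prefix of $z^x$.

Let $|z|=j$, and let $i$ be the length of the longest common prefix of $z$ and $z^x$. Let $y$ be the longest prefix of $z$ with $\phi_y(x)>0$, and put $l=|y|\ge i$. We claim that
$$\mathbb P_x(z\text{ is visited}\mid g)\lesssim e^{2\alpha(l-i)}4^{l-j}.\tag{6}$$

This is trivial if $z$ is a prefix of $z^x$, and proper extensions of $z^x$ are never visited. In the remaining case, when $z$ is visited the stack contains a prefix of $z^x$ of some length $n>i$. Its score is at most that of $z$. Beyond position $i$, the two paths have independent increments. Markov's inequality for the exponential of the score difference bounds the probability by
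$$\sum_{n>i}e^{-\alpha(n-i)/2}\,e^{2\alpha(l-i)}4^{l-j},$$
which proves (6).

Each $y$ has $2^{j-l}$ extensions of length $j$, and $\phi_z(v)>0$ implies $\phi_y(v)>0$. The value $i=i(y)$ is determined by $y$. Thus
$$\mathbb E_x[U_j(v)\mid g]\lesssim\sum_{l=0}^j2^{l-j}R_l,\qquad R_l=\sum_{|y|=l}\mathbf 1\{\phi_y(x)>0,\ \phi_y(v)>0\}\,e^{2\alpha(l-i(y))}.\tag{7}$$

The weight $e^{2\alpha(l-i(y))}$ is at most the product of $e^{2\alpha(l-t+1)}$ over the positions $t$ with $y_t\ne\operatorname{sign}g_t(x)$. Consider the two choices for the letter $y_t$ of a contributing word. The choice $\operatorname{sign}g_t(x)$ requires that $g_t(v)$ have the same sign or that $|g_t(v)|<\beta^{t-l}$. The opposite choice requires $|g_t(x)|<\beta^{t-l}$. Hence $R_l\le\prod_{t=1}^lW_t$, where
$$W_t=\mathbf 1\{g_t(x)g_t(v)>0\}+\mathbf 1\{|g_t(v)|<\beta^{t-l}\}+e^{2\alpha(l-t+1)}\mathbf 1\{|g_t(x)|<\beta^{t-l}\}.$$

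The $W_t$ are independent. The signs of $g_t(x)$ and $g_t(v)$ agree with probability
$$\tfrac12+\tfrac1\pi\arcsin X^t_{xv}\le\omega_t:=\tfrac12(1+X^t_{xv}).$$
A standard Gaussian lies in $(-b,b)$ with probability at most $b$. Since $\beta=e^{4\alpha}$ and $\omega_t\ge1/2$, we get
$$\mathbb EW_t\le\omega_t\big(1+6e^{-2\alpha(l-t)}\big),\qquad\mathbb EW_t^2\lesssim1 .$$

If $Y$ depends on $g_s$ with $s\le l$, then Cauchy–Schwarz and $\mathbb EY^2=3(\mathbb EY)^2$ give $\mathbb E[W_sY]\lesssim\omega_s\mathbb EY$. The product $\prod_{a\ge0}(1+6e^{-2\alpha a})$ converges. So in every case
$$\mathbb E[R_lY]\lesssim\mathbb EY\prod_{t=1}^l\omega_t\le\mathbb EY\sum_{t=0}^l2^{t-l}X^t_{xv}.$$
The last step follows by induction from $\prod_{t\le l}\omega_t\le\frac12\prod_{t<l}\omega_t+\frac12X^l_{xv}$. Substituting in (7) completes the proof. ∎

**Lemma 2.** *We have $\sum_x\mu_x\mathbb E_xQ_x\lesssim\Gamma_\mu+\kappa_\mu$. If $\mu$ is uniform, then also $\mathbb E_x\nu_x\lesssim1$ for every $x$.*

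**Proof.** For $t\le j(v)$, feasibility gives $\sum_x\mu_xX^t_{xv}\le\theta^t+\mu_v\le2\theta^t$. For $j>j(v)$ we have $U_j(v)=0$. Since $2\theta>1$, averaging Lemma 1 over $x\sim\mu$ yields, for every $j$,
$$\mathbb E[U_j(v)Y]\lesssim\theta^j\,\mathbb EY.\tag{8}$$

A node $v$ is listed no later than $x$ only if $U_{j(v)}(v)\ge1$. By (8), this has probability $\lesssim\mu_v$. So listing contributes $\lesssim\kappa_\mu$ to the expected charge.

Next let $z'$ be a one-letter extension of a word $z$ of length $j$, and let $u\sim v$. If $j<\min\{j(u),j(v)\}$, then
$$(\phi_{z'}(u)-\phi_{z'}(v))^2\le\big(\mathbf 1\{\phi_z(u)>0\}+\mathbf 1\{\phi_z(v)>0\}\big)\sum_{s=1}^{j+1}\beta^{2(j+1-s)}(g_s(u)-g_s(v))^2 .$$
For larger $j$, the same inequality holds with the sum replaced by $1$.

Sum over visited words and edges. By (8) and $\mathbb EC(g_s)=\gamma_\mu(\theta^s)$, the expected sensing cost is at most a constant times
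$$\sum_{j\ge0}\theta^j\sum_{s=1}^{j+1}\beta^{2(j+1-s)}\gamma_\mu(\theta^s)+\sum_{u\sim v}a_{uv}\sum_{j\ge\min\{j(u),j(v)\}}\theta^j .$$
The second term is $\lesssim\sum_{u\sim v}a_{uv}(\mu_u+\mu_v)=\kappa_\mu$. Since $\beta^2\theta<1$, the first is $\lesssim\sum_{s\ge1}\theta^s\gamma_\mu(\theta^s)$. This is at most $3\Gamma_\mu$, because $\gamma_\mu\ge\gamma_\mu(\theta^s)$ on $[\theta^{s+1},\theta^s]$.

For uniform $\mu$, every $j(v)$ equals $J$, and $\sum_vX^t_{xv}\le2N\theta^t$. Lemma 1 gives $\mathbb E_x\nu_x\le\sum_v\mathbb E_xU_J(v)\lesssim N\theta^J\le3/2$. ∎

### 10.1 Proof of Theorem 1

The lower bounds follow from Proposition 2 and (1).

For the upper bounds, note that a test at level $\epsilon$ is a sequential probability ratio test (Wald, 1947). Applied to a wrong node, it accepts with probability at most $\epsilon$ and takes $O(1)$ rounds in expectation. Applied to $x$, it rejects with probability at most $1/8$ and takes $O(1+\ln(1/\epsilon))$ rounds in expectation.

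Condition on the complete run of the search routine, which is finite and independent of the noise in the tests. The intervals $(Q_v-\kappa_v,Q_v]$ are disjoint, so
$$\sum_vw_v\le\sum_{\nu\ge1}\frac1{4\nu^2}+\frac12\int_0^\infty\frac{\kappa\,dt}{(\kappa+t)^2}\le1 .$$
By a union bound, a wrong node is accepted with probability at most $\delta$.

Let $q_0$ be the first phase whose budget is at least $Q_x$. That budget is at most $2Q_x$. Phase $q_0+b$ is reached with probability at most $8^{-b}$, so the policy stops almost surely. In any phase, the routine and the tests of wrong nodes have expected cost at most a constant times the budget. Summing over phases and adding the tests of $x$,
$$\mathbb E_xC_\tau\lesssim\mathbb E_xQ_x+\kappa_x\ln(1/\delta)+\kappa_x\mathbb E_x\ln(1/w_x).$$

For the uniform prior, use $\ln(1/w_x)\le2\nu_x$ and Lemma 2. This gives the average-cost bound.

For a general prior, use instead
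$$\kappa_x\ln(1/w_x)\le\kappa_x\ln(2\kappa/\kappa_x)+2\kappa_x\ln(1+Q_x/\kappa)\le\kappa+2Q_x .$$
Lemma 2 then gives $\mathrm{OPT}_\delta(\mu)\lesssim\Gamma_\mu+\kappa\ln(1/\delta)$, and (1) completes the proof. ∎

### 10.2 Proof of Corollary 1

Let $X$ be feasible at level $m$ for the uniform prior. It has nonnegative entries and row sums at most $1+Nm$. So $X\preceq(1+Nm)I$, and also $\operatorname{tr}X=N$. Let $P_\lambda$ project onto the eigenspaces of $L$ with eigenvalue at most $\lambda$. Then
$$\operatorname{tr}(LX)=\int_0^\infty\operatorname{tr}((I-P_\lambda)X)\,d\lambda\ge\int_0^\infty\big(N-(1+Nm)n(\lambda)\big)_+d\lambda .$$
Integrate over $m$, and use $\int_0^\infty(1-n(\lambda)/N)\,d\lambda=\bar\kappa$. This gives
$$\Gamma\ge\int_0^\infty\frac{(N-n(\lambda))^2}{2Nn(\lambda)}\,d\lambda=\frac{\Sigma-\bar\kappa}2 .$$
The first claim now follows from Theorem 1.

If $G$ is vertex-transitive, then $K=NP_\lambda/n(\lambda)$ has unit diagonal. The matrix $X_{uv}=K_{uv}^2$ is positive semidefinite and has row sums $N/n(\lambda)$. It is therefore feasible for $m(\lambda)=1/n(\lambda)-1/N$. Moreover, $\operatorname{tr}(LX)\le2\operatorname{tr}(LK)\le2N\lambda$. Thus $\gamma_\mu(m)>2N\lambda$ implies $m<m(\lambda)$, and
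$$\Gamma\le2N\int_0^\infty m(\lambda)\,d\lambda=2\Sigma .$$
Finally, relabeling the nodes by a uniformly random automorphism makes the expected cost of a policy the same for every target. ∎

## 11 Proof of Theorem 2

We use the continuous-time model of Section 9. Let $p_t$ be the posterior, and let $\mathrm{Ent}$ denote Shannon entropy. The filtering equation (Liptser and Shiryaev, 2001) is
$$dp_t=b_t\,dW_t,\qquad b_t(v)=p_t(v)\big(s_t(v)-p_t's_t\big),$$
where $W$ is a $\mathbb P$-Brownian motion. Itô's formula gives the standard identity
$$I:=\mathrm{Ent}(\mu)-\mathbb E\,\mathrm{Ent}(p_\tau)=\frac12\mathbb E\int_0^\tau\operatorname{Var}_{p_t}(s_t)\,dt.\tag{9}$$

A *check of $v$ with error $\epsilon$* probes $e_v$ exactly $\lceil8\ln(1/\epsilon)\rceil$ times and accepts if the mean observation exceeds $1/2$. Both of its error probabilities are at most $\epsilon$.

**Lemma 3.** *Under the uniform prior, every policy satisfies $\mathbb EC_\tau\ge4NI^2/\operatorname{tr}L^+$.*

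**Proof.** Write $\|b\|_M^2=b'Mb$. The entries of $b_t$ sum to zero, so
$$\operatorname{Var}_{p_t}(s_t)=b_t's_t\le\|s_t\|_L\|b_t\|_{L^+}.$$
Since $p_\tau=\mathbb E[e_x\mid\mathcal F_\tau]$, the Itô isometry and Jensen's inequality give
$$\mathbb E\int_0^\tau\|b_t\|_{L^+}^2dt=\mathbb E\|p_\tau-\mu\|^2_{L^+}\le\mathbb E\|e_x-\mu\|_{L^+}^2=\frac{\operatorname{tr}L^+}N .$$
Applying Cauchy–Schwarz in (9) yields $(2I)^2\le\mathbb EC_\tau\cdot\operatorname{tr}L^+/N$. ∎

**Lemma 4.** *Let $0<\eta<1$. Suppose that every distribution $p$ with $\max_vp(v)\le\eta$ admits a nonconstant $\phi$ with $C(\phi)\le\Lambda\operatorname{Var}_p(\phi)$. Then*
$$\mathrm{OPT}^{\max}_\delta\le2\Lambda\ln N+O\Big(\frac\kappa\eta\ln\frac1{\eta\delta}\Big).$$

**Proof.** By (1), it suffices to treat a fixed prior. Let $\epsilon>0$. Maintain the posterior $p$ given all observations, and repeat the following.

- If $p(v)>\eta$ for some $v$, check $v$, and output it if it is accepted. The $n$-th check has error $\delta/(2n^2)$.
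- Otherwise measure the function $\phi$ of the hypothesis, shifted and scaled to have minimum $0$ and maximum $\epsilon$.

For every target, the probability of a wrong output is at most $\delta$. Under $\mathbb P$, each check ends the policy with conditional probability at least $\eta/2$. The checks therefore have expected cost $O(\kappa\eta^{-1}\ln(1/(\eta\delta)))$.

Measuring $\phi$ is equivalent to observing the drift $\phi(x)$ for one unit of time. During that time $d(p_t'\phi)=\operatorname{Var}_{p_t}(\phi)\,dW_t$. Conditionally on the past, we thus have
$$\frac d{dt}\mathbb E\operatorname{Var}_{p_t}(\phi)=-\mathbb E\big[\operatorname{Var}_{p_t}(\phi)^2\big]\ge-\epsilon^2\,\mathbb E\operatorname{Var}_{p_t}(\phi).$$
By (9), the measurement lowers the expected entropy by at least $e^{-\epsilon^2}C(\phi)/(2\Lambda)$. Checks do not increase the expected entropy. So the measurements have total expected cost at most $2e^{\epsilon^2}\Lambda\ln N$.

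Because $G$ is connected, the cost of one measurement is bounded away from zero. Hence the policy stops almost surely. Letting $\epsilon\to0$ proves the lemma. ∎

We also use the centering lemma (Hersch, 1970; Douady and Earle, 1986): *a probability measure on the unit sphere $\mathbb S^2$ whose atoms all have mass less than $1/2$ can be moved by a Möbius transformation to a measure with mean zero.*

### 11.1 Planar graphs

We follow Spielman and Teng (2007). By Koebe's circle packing theorem, the nodes correspond to caps on $\mathbb S^2$ with disjoint interiors, such that the caps of adjacent nodes touch. Choose a point $F(v)$ inside each cap.

If $\max_vp(v)\le1/3$, apply a Möbius transformation to the caps and points so that $\sum_vp(v)F(v)=0$. The variances of the three coordinates of $F$ then sum to $1$.

A cap of area $A$ has squared Euclidean diameter at most $4A/\pi$. The diameters $d_v$ therefore satisfy $\sum_vd_v^2\le16$, and
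$$\sum_{u\sim v}a_{uv}|F(u)-F(v)|^2\le2\sum_v\kappa_vd_v^2\le32\kappa .$$
So some coordinate meets the hypothesis of Lemma 4 with $\Lambda=32\kappa$ and $\eta=1/3$. This proves (i).

### 11.2 The grid: upper bound

Place the nodes at integer points, and let $\square_v$ be the unit square centered at $v$. Let $\max_vp(v)\le\eta<1/3$, and spread the mass $p(v)$ uniformly over $\square_v$.

By the centering lemma, there is a conformal bijection $\Phi$ from the plane to the punctured sphere that has mean zero under this measure. The energy of a conformal map is twice the area of its image, so $\int|\nabla\Phi|^2=8\pi$.

Put $F(v)=\int_{\square_v}\Phi$, so that $\sum_vp(v)F(v)=0$. For a unit step $\mathbf e$ along a coordinate axis, Jensen's inequality gives
$$|F(v+\mathbf e)-F(v)|^2\le\int_0^1\!\int_{\square_v}|\partial_{\mathbf e}\Phi(z+t\mathbf e)|^2\,dz\,dt .$$
Summing over the edges gives $\sum_{u\sim v}|F(u)-F(v)|^2\le8\pi$.

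The Poincaré inequality on the unit square has constant $\pi^{-2}$. Since $|\Phi|=1$,
$$\sum_vp(v)|F(v)|^2=1-\sum_vp(v)\int_{\square_v}|\Phi-F(v)|^2\ge1-\frac{8\pi\eta}{\pi^2}\ge1-3\eta .$$
So some coordinate of $F$ meets the hypothesis of Lemma 4 with $\Lambda=8\pi/(1-3\eta)$.

Take $\eta=(\ln N)^{-1/2}$ and $\delta'=1/\ln N$. Lemma 4 gives $\mathrm{OPT}^{\max}_{\delta'}\le(16\pi+o(1))\ln N$. Modify such a policy so that, with probability $\delta-\delta'$, it guesses without sensing. The result is $\delta$-correct and has expected cost at most $(16\pi(1-\delta)+o(1))\ln N$ for every target.

### 11.3 The grid: lower bound

With $n=\sqrt N$, the eigenvalues are
$$\lambda_{ab}=4\sin^2\frac{\pi a}{2n}+4\sin^2\frac{\pi b}{2n},\qquad0\le a,b<n.$$
Uniformly over $(a,b)\ne(0,0)$, we have $1/\lambda_{ab}=N/(\pi^2(a^2+b^2))+O(1)$. Over the same range, $\sum(a^2+b^2)^{-1}=\frac\pi2\ln n+O(1)$. Hence
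$$\frac{\operatorname{tr}L^+}N=\frac{\ln N}{4\pi}+O(1).$$

Again let $\delta'=1/\ln N$. By Fano's inequality, a $\delta'$-correct policy has $I\ge\ln N-O(1)$ under the uniform prior. By Lemma 3, its average cost is at least $16\pi\ln N-O(1)$.

Now take any $\delta$-correct policy with average cost $\mathcal C$. Run independent copies of it, checking the output of the $i$-th copy with error $\delta'/(2i^2)$, until an output is accepted. This new policy is $\delta'$-correct. For every target, each copy ends the procedure with probability at least $(1-\delta)(1-\delta')$. Therefore
$$16\pi\ln N-O(1)\le\frac{\mathcal C}{(1-\delta)(1-\delta')}+O(\ln\ln N).$$
Thus $\mathcal C\ge(16\pi(1-\delta)-o(1))\ln N$. Since $\mathrm{OPT}^{\rm avg}_\delta\le\mathrm{OPT}^{\max}_\delta$, this completes the proof of (ii). ∎
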